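# The Stochastic Secant Correction Algorithm for Stationary Points of Non-smooth Convex Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given samples of a convex Lipschitz loss on $\mathbb R^d$, we seek a point at which the subdifferential of the *expected* loss contains a small vector. Without smoothness, a nearly optimal point need not have this property, and sample subdifferentials do not converge uniformly. The best known bound on the stationarity residual is of order $\sqrt{d/n}$, which corresponds to $d/\varepsilon^2$ samples. We show that the polynomial cost of the dimension can be made additive: $O(\varepsilon^{-2}\log(2d)+\mathrm{poly}(d))$ samples suffice. Hence, once $n$ exceeds a fixed polynomial in $d$, the minimax residual lies between $c/\sqrt n$ and $C\sqrt{\log(2d)/n}$. No assumption on smoothness, curvature or the form of the loss is needed. Our algorithm corrects the sample average approximation along at most $4d$ adaptively chosen secants. Their slopes are estimated by a procedure for adaptively chosen means whose total squared error is within a logarithmic factor of the non-adaptive bound.

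## 1. Introduction

Support vector machines, quantile regression and many other learning methods minimize the expectation of a convex, non-smooth loss. Let $Z$ be a random observation with unknown distribution $P$, and let $r$ be a known convex regularizer, which may encode constraints. The problem is

$$\min_{x\in\mathbb R^d}\ F(x)+r(x),\qquad F(x):=E[f(x,Z)]. \tag{1.1}$$

In some applications the first-order condition of (1.1) matters more than its value. In distribution-free inference, for instance, the first-order condition of a quantile regression is itself the desired coverage guarantee [14]. Following Areces, Duchi and Sommers [3], we therefore measure a solution by its *stationarity residual*

$$\operatorname{res}(x):=\operatorname{dist}\big(0,\ \partial F(x)+\partial r(x)\big). \tag{1.2}$$

With independent observations $Z_1,\dots,Z_n$, the natural substitute for $F$ is the sample average approximation (SAA)

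$$F_n(x):=\frac1n\sum_{i=1}^n f(x,Z_i). \tag{1.3}$$

Two obstacles separate (1.3) from (1.2). (a) The residual is discontinuous. For $F(x)=|x|$ and $r=0$, it equals one everywhere except at the minimizer. (b) The set $\partial F_n(x)$ need not converge to $\partial F(x)$ uniformly in $x$ [20], so it may be inaccurate at a point chosen from the sample.

At a fixed point, an average of $n$ bounded subgradients has error $O(n^{-1/2})$ in every dimension. The excess risk can also be reduced at this rate [19]. For the residual, the best known rate is $\sqrt{d/n}$ [4]. This leaves open whether a power of the dimension must multiply $n^{-1/2}$. We show that none is needed, and begin with the related methods.

### 1.1. Smooth problems and surrogates of stationarity

Suppose that $F$ is $H$-smooth and has a minimizer within distance $R$ of the starting point. Building on the recursive regularization of Allen-Zhu [1], Foster et al. [13] find a gradient of norm $\varepsilon$ from $O(\varepsilon^{-2}\log^3(HR/\varepsilon))$ samples. They prove a lower bound of $\Omega(\varepsilon^{-2})$, and they remove the dependence on $H$ when $d=1$. For non-smooth problems, one can bound the gradient of the Moreau envelope [10] or the distance between the graphs of $\partial F_n$ and $\partial F$ [11]. Such results place the output close to a point with a small residual. By (a), they do not bound the residual of the output itself.

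### 1.2. Sample average approximation and random tilts

Subdifferentials converge uniformly for structured losses, such as convex-composite losses with a bounded VC dimension [18], but not for general convex losses [20]. Areces, Duchi and Sommers [3] showed that a vanishing residual is attainable nevertheless. In [4] they added a random linear term to the regularized SAA and obtained an expected residual of order $\sqrt{d/n}$. This is the closest earlier work. We also use random tilts, through the change of variables familiar from objective perturbation [8]. In our analysis they provide a coarse estimate that affects only lower-order terms.

### 1.3. Adaptive reuse of samples

Suppose that $T$ means are estimated in turn, and each is chosen in view of the earlier estimates. Splitting the sample multiplies the squared error by $T$. Methods based on differential privacy reduce the factor to about $\sqrt T$ for every query [5]. We need to control only the *sum* of the squared errors, and we show that a factor $\log T$ then suffices for large samples. The proof combines a counting argument for rounded answers [7, 12] with an online spectral covering, a task related to online principal component analysis [16].

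We work under the following assumptions.

- The loss $f(x,z)$ is measurable in $z$, and convex and $1$-Lipschitz in $x\in\mathbb R^d$. Only differences of its values matter, so we take $f(0,z)=0$.
- The regularizer $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and strongly convex. Its modulus may be arbitrarily small and does not enter the main bound. Corollary 3.14 treats constrained problems without a regularizer.

### 1.4. Contributions

(1) We construct an estimator $\hat x$ from at most $2n$ observations such that

$$E[\operatorname{res}(\hat x)^2]\le \frac{C\log(2d)}{n}\qquad\text{whenever } n\ge C_0d^{30},$$

where $C$ and $C_0$ are absolute constants (Theorem 3.13). In this range, the factor $\sqrt d$ of [4] becomes $\sqrt{\log(2d)}$, and the rate is minimax optimal up to the latter factor.

(2) We reduce the stationarity problem to the estimation of at most $4d$ adaptively chosen scalar means, whose second moments sum to a constant. The reduction does not depend on the number of length scales on which the loss varies.

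(3) We estimate $T$ such means with total squared error $O(\log T/n)$ (Theorem 3.12).

Section 2 describes the algorithm, §3 analyzes it, and §4 concludes. Appendix A proves the lemma on random tilts, and Appendix B lists the notation.

## 2. Stochastic Secant Correction (SSC) Algorithm

The algorithm uses a base sample $Z_1,\dots,Z_n$ with empirical measure $P_n$, and further independent batches $0,1,\dots,L$ of size $m$ each. We write $Ph=E[h(Z)]$. The parameters are

$$\begin{gathered}
T=4d,\qquad L=\lfloor\log_4(1024T)\rfloor,\qquad m=\lfloor n/(L+1)\rfloor,\qquad K=10^7d^2\log n,\\
\sigma=n^{-1/2},\quad \delta=\sigma/T,\quad \rho=\sqrt{2K/n},\quad \bar\rho=4\sqrt d\,\rho,\quad \Lambda=4\bar\rho/\delta,\quad \kappa=\Lambda^{-3/2}.
\end{gathered}\tag{2.1}$$

It maintains a vector $v_j$, which estimates the sampling error in the subgradient of $F_n$, and a matrix $N_j$, which records the directions in which that error is still unknown. The vectors $\zeta_j,\zeta_j'$ below are independent and uniform on the ball of radius $\delta/8$. Each round has four parts.

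- **Anchored approximation.** The incumbent is
$$x_j=\arg\min_x\ G_j(x)-\langle v_j+\zeta_j,x\rangle,\qquad G_j(x):=F_n(x)+r(x)+\delta\sum_{i<j}\|x-x_i\|. \tag{2.2}$$
Penalties accumulate as in recursive regularization [1], but here they are unsquared and have a fixed weight.

- **Direction finding.** Let $W_j$ consist of the columns of $\bar\rho N_j^{1/2}$ and their negatives. For $w\in W_j$, let $y_{j,w}$ minimize
$$\Psi_{j,w}(y):=G_j(y)+\tfrac\delta2\|y-x_j\|-\langle v_j+w+\zeta_j',y\rangle. \tag{2.3}$$
Let $y_j$ be the one farthest from $x_j$, put $D_j=\|y_j-x_j\|$, and define the secant direction and slope
$$a_j=\frac{y_j-x_j}{D_j},\qquad q_j(z)=\frac{f(y_j,z)-f(x_j,z)}{D_j}. \tag{2.4}$$
If $D_j=0$, we set $a_j=0$ and $q_j=0$.

- **Secant correction.** With $s_j=(\kappa^2+a_j^\top N_ja_j)^{1/2}$, a regularized Gram–Schmidt step gives
$$b_j=\frac{N_ja_j}{s_j},\qquad p_j=\frac1{s_j}\Big(q_j-\sum_{i<j}\langle a_j,b_i\rangle p_i\Big),\qquad N_{j+1}=N_j-b_jb_j^\top. \tag{2.5}$$
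Algorithm 2 returns an estimate $\theta_j$ of $Pp_j$, and $v_j$ is moved by $(P_np_j-\theta_j)b_j$. Thus $p_j$ acts as a control variate, as in variance-reduced gradient methods [15].

- **Termination.** The algorithm stops when $D_j=0$, that is, when none of the trial errors $w\in W_j$ moves the incumbent.

> **Algorithm 1: Stochastic Secant Correction**
>
> Set $v_1=0$ and $N_1=I$. For $j=1,\dots,T$:
> 1. Compute $x_j$ and $y_j$ from (2.2) and (2.3). If $D_j=0$, return $x_j$.
> 2. Compute (2.4) and (2.5). Obtain $\theta_j$ from Algorithm 2, and set $c_j=P_np_j-\theta_j$.
> 3. (Safeguard.) If Algorithm 2 failed, or if $\sum_{i\le j}c_i^2>16\rho^2$, return $x_j$.
> 4. Set $v_{j+1}=v_j+c_jb_j$.

Algorithm 2 works with nested Euclidean spaces $\{0\}=\mathcal H_0\subset \mathcal H_1\subset\cdots$, where $\dim \mathcal H_j=j$. A linear map $u\mapsto h_u$, extended in each round, assigns a function of $z$ to each vector. In round $j$ the algorithm receives $\pi_j\in \mathcal H_j$ and estimates $Ph_{\pi_j}$. Algorithm 1 calls it with $\mathcal H_j=\mathbb R^j$ and

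$$h_u=\sum_{i\le j}u_iq_i,\qquad \langle u,u'\rangle_{\mathcal H}=P_n(h_uh_{u'})+2T\rho\sum_{i\le j}u_iu_i', \tag{2.6}$$

and with the coefficient vector $\pi_j$ of $p_j$ given by (2.5). In Algorithm 2 and §3.3, all norms, transposes and traces refer to the inner product of $\mathcal H_j$, and operators on $\mathcal H_{j-1}$ are extended by zero. Let $\lambda_\ell=4^\ell/T$, $\omega_0=\lambda_0$, and $\omega_\ell=\lambda_\ell-\lambda_{\ell-1}$ for $\ell\ge1$.

> **Algorithm 2: Adaptive Mean Estimation**
>
> Initially $M=0$ and $\chi=0$. To *measure $u$ on batch $\ell$*, round the average of $h_u$ over that batch to the nearest multiple $\hat\mu$ of $m^{-1/2}$, and set
> $$M\leftarrow M+\omega_\ell uu^\top,\qquad \chi\leftarrow\chi+\omega_\ell\hat\mu u.$$
> In round $j$, with $S_j=\sum_{i\le j}\pi_i\pi_i^\top$:
> 1. If $\operatorname{tr}S_j>2$, report failure.
> 2. Measure on batch $0$ a unit vector of $\mathcal H_j$ orthogonal to $\mathcal H_{j-1}$.
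> 3. While $M$ has a unit eigenvector $u$ with $\|S_j(S_j+M)^{-1}u\|>1/8$, measure $u$ on batch $\ell$, where $\lambda_{\ell-1}$ is its eigenvalue.
> 4. Return $\theta_j=\langle\pi_j,(M-S_{j-1})^{-1}\chi\rangle$, and set $\chi\leftarrow\chi-\theta_j\pi_j$.

**Remark 1.** (i) Step 3 of Algorithm 2 raises one eigenvalue from $\lambda_{\ell-1}$ to $\lambda_\ell$, so the spectrum of $M$ stays in $\{\lambda_0,\lambda_1,\dots\}$. A direction that the queries use heavily is measured again on another batch. (ii) Algorithm 1 solves $O(d^2)$ strongly convex sample problems, and we assume that they are solved exactly. (iii) All choices left open are made by a fixed measurable rule.

## 3. Convergence Properties

Theorem 3.5 shows that the base sample is accurate to order $\rho$ along the path of the algorithm. In §3.2 we use this to show that each secant slope stays close to a component of the subgradient at every later incumbent. Theorem 3.12 bounds the errors of the $\theta_j$, and §3.4 combines these results.

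*Notation and standard facts.* Put $\eta=(36T\bar\rho\Lambda^4)^{1/2}$. Since $\rho=O(d\sigma\sqrt{\log n})$ and $\Lambda=O(d^{5/2}\sqrt{\log n})$, we have

$$(\rho\eta/\sigma)^2=O\big(d^{29/2}(\log n)^{7/2}n^{-1/2}\big).$$

We assume throughout that $n\ge C_0d^{30}$, with $C_0$ a sufficiently large absolute constant. Then

$$\begin{gathered}
\rho\eta\le\sigma\le\rho/4,\qquad 3\bar\rho\le1,\qquad 4T\rho^2/\kappa\le\sigma,\\
16T\le\min\{\Lambda,\sqrt n\},\qquad m\ge36(T+L+1+\log n)/\rho.
\end{gathered}\tag{3.1}$$

The first inequality is the most demanding, and together with the second it gives $\eta\le1/4$.

We use two standard facts. First, $F'(x;a)=E[f'(x,Z;a)]$, and each element of $\partial F(x)$ equals $Pg$ for a measurable $g$ with $g(Z)\in\partial f(x,Z)$ almost surely [6]. Second, we use Bernstein's inequality: if $|h|\le\beta$ and $s>0$, then with probability at least $1-e^{-s}$,

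$$\sum_{i=1}^k\big(h(Z_i)-Ph\big)\le\sqrt{2ks\,Ph^2}+\tfrac43\beta s. \tag{3.2}$$

In round $j$, we write $A$ and $B$ for the matrices with rows $a_i^\top$ and $b_i^\top$, $i\le j$. We write $q$ and $p$ for the vectors $(q_i)_{i\le j}$ and $(p_i)_{i\le j}$.

### 3.1. Stochastic Approximations Along the Path

**Lemma 3.1.** *In every round $j$ that is reached, the following hold.*

*(i) $N_{j+1}^{-1}=I+\kappa^{-2}A^\top A$ and $B^\top B=I-N_{j+1}\preceq I$. Hence $\|v_j\|\le4\rho$, and $\|w\|\le\bar\rho$ for $w\in W_j$.*

*(ii) There is a matrix $\Gamma$ with $q=\Gamma p$, $A=\Gamma B$ and $\|\Gamma^{-1}\|\le1/\kappa$. The rows of $\Gamma^{-1}$ are $\pi_1,\dots,\pi_j$.*

*(iii) For every $a\in\mathbb R^d$, some $w\in W_j$ satisfies $\langle w,a\rangle\ge4\rho\|N_j^{1/2}a\|$.*

*(iv) For $w\in W_j$, some $\xi\in\partial(F_n+r)(y_{j,w})$ satisfies $\|\xi-v_j-w\|\le\sigma$. The same holds at $x_j$ with $w=0$.*

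*Proof.* The identities in (i) follow from (2.5) and the Sherman–Morrison formula. The bound on $v_j=\sum_{i<j}c_ib_i$ follows from the safeguard.

For (ii), let $\Gamma$ be lower triangular, with $\Gamma_{kk}=s_k$ and $\Gamma_{ki}=\langle a_k,b_i\rangle$ for $i<k$. Then (2.5) reads $q=\Gamma p$. Also $a_k=\sum_{i<k}\langle a_k,b_i\rangle b_i+N_ka_k$, which gives $A=\Gamma B$. For $l<k$,

$$(\Gamma\Gamma^\top)_{kl}=\sum_{i\le l}\langle a_k,b_i\rangle\Gamma_{li}=\langle a_k,a_l\rangle,\qquad (\Gamma\Gamma^\top)_{kk}=a_k^\top(I-N_k)a_k+s_k^2=\|a_k\|^2+\kappa^2.$$

Thus $\Gamma\Gamma^\top=AA^\top+\kappa^2I$, and $\|\Gamma^{-1}\|\le1/\kappa$.

Part (iii) holds because $\max_{w\in W_j}\langle w,a\rangle=\bar\rho\|N_j^{1/2}a\|_\infty$. Part (iv) is the optimality condition of (2.3) or (2.2), since $(j-1)\delta+\delta/2+\delta/8\le T\delta=\sigma$. ∎

If $0<\operatorname{res}(x)<\infty$, let $a(x)$ be the unit vector opposite to the minimum-norm element of $\partial(F+r)(x)$. Otherwise let $a(x)=0$. This map is Borel, because the minimum-norm subgradient is the limit of the gradients of the Moreau envelopes. Define

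$$\varphi_x(z)=f'(x,z;a(x)).$$

As in the optimality analysis of Zhang and Sen [21], we compare sampled and expected directional derivatives along this steepest descent direction.

**Lemma 3.2.** *Suppose that $\partial r(x)\neq\emptyset$. Write the minimum-norm element of $\partial(F+r)(x)$ as $Pg+\nu$, with $g(Z)\in\partial f(x,Z)$ and $\nu\in\partial r(x)$. Then $\varphi_x=\langle g,a(x)\rangle$ almost surely under $P$, and every $\xi\in\partial(F_n+r)(x)$ satisfies*

$$\operatorname{res}(x)\le(P_n-P)\varphi_x-\langle\xi,a(x)\rangle. \tag{3.3}$$

*Proof.* We may assume $\operatorname{res}(x)>0$. Write $a=a(x)$. By the projection property, $Pg+\nu$ maximizes $\langle\cdot,a\rangle$ over $\partial F(x)+\partial r(x)$, with value $-\operatorname{res}(x)$. Each summand therefore maximizes it over its own set. In particular, $P\varphi_x=F'(x;a)=P\langle g,a\rangle$. Since $\varphi_x\ge\langle g,a\rangle$, the first claim follows. For the second,

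$$\langle\xi,a\rangle\le P_n\varphi_x+\langle\nu,a\rangle=P_n\varphi_x-P\varphi_x-\operatorname{res}(x).\qquad∎$$

Our points depend on the sample, so (3.2) does not apply to them directly. The next lemma, proved in Appendix A, compares them with points that depend on only $d$ observations. For a proper, closed, strongly convex function $R$ and a set $I\subseteq[n]$, define

$$X_I^R(v)=\arg\min_x\ R(x)+\frac1n\sum_{i\in I}f(x,Z_i)-\langle v,x\rangle.$$

Let $Q_I^R$ be the law of $X_I^R(v)$ when $v$ is uniform on the ball of radius $2$.

**Lemma 3.3.** *Fix the sample. Let $\zeta$ be uniform on the ball of radius $\tau$, and let $\|v\|+\tau\le1$. Then the law of $X_{[n]}^R(v+\zeta)$ is at most $(2/\tau)^d\sum_{|I|=d}Q_I^R$.*

**Definition 3.4.** The *test functions* of round $j$ are $\varphi_{x_j}$, $\varphi_{y_j}$, $p_j$, the products $q_iq_j$ for $i\le j$, and

$$\psi_j:=\varphi_{x_j}-\sum_{i<j}\langle b_i,a(x_j)\rangle p_i.$$

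For fixed $P$, these functions are determined by the path $(x_1,y_1,\dots,x_j,y_j)$ through (2.4) and (2.5). The matrix identities in Lemma 3.1(i) and (ii) hold for every path, and $|q_i|\le1$. Hence every test function is bounded by $2\sqrt T/\kappa$.

**Theorem 3.5.** *With probability at least $1-1/n$, every test function $h$ of every round that is reached satisfies*

$$|(P_n-P)h|\le\rho\,(Ph^2)^{1/2}+\sigma/\sqrt T. \tag{3.4}$$

*Proof.* We use a sample compression argument [17]. Condition on all observations. Lemma 3.3 applies to (2.2) and (2.3) with $\tau=\delta/8$, because $4\rho+\bar\rho+\tau\le1$. Moreover $2/\tau=16T\sqrt n\le n$.

Let $R_j=r+\delta\sum_{i<j}\|\cdot-x_i\|$ and $R_j'=R_j+\frac\delta2\|\cdot-x_j\|$. Given the past, the law of $x_j$ is at most $n^d\sum_{|I|=d}Q_I^{R_j}$. Given also $\zeta_j$, the law of $y_j$ is at most $2d\,n^d\sum_{|I|=d}Q_I^{R_j'}$, since $y_j$ is one of $2d$ tilted minimizers.

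These upper bounds depend on the past only through the path, so they can be composed. On the event that round $j$ is reached, the law of the path is therefore at most

$$(2d\,n^{4d})^j\le n^{20d^2}$$

times an average of probability measures. Each of these measures is indexed by a fixed list of $2j$ subsets of size $d$. It depends only on the observations indexed by their union $J$, and $|J|\le2dT\le K$.

Fix such a list, draw a path from the corresponding measure, and condition on this path and on $(Z_i)_{i\in J}$. The other base observations are still independent with law $P$. Apply (3.2) to them with $s=K$ and $\beta=2\sqrt T/\kappa$, and bound each term in $J$ by $2\beta$. Except with probability $2e^{-K}$, a given test function satisfies

$$|(P_n-P)h|\le\rho(Ph^2)^{1/2}+4\beta K/n=\rho(Ph^2)^{1/2}+4\rho^2\sqrt T/\kappa.$$

By (3.1), this implies (3.4). There are at most $T$ rounds, with at most $T+4$ test functions each. The total failure probability is thus at most $2T(T+4)n^{20d^2}e^{-K}\le1/n$. ∎

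We denote the event of Theorem 3.5 by $\mathcal E$.

### 3.2. Finite Termination and Localization

Since $v_j+\zeta_j\in\partial G_j(x_j)$ and $\|\zeta_j-\zeta_j'\|\le\delta/4$, every $y$ satisfies

$$\Psi_{j,w}(y)-\Psi_{j,w}(x_j)\ge\tfrac\delta4\|y-x_j\|-\langle w,y-x_j\rangle. \tag{3.5}$$

We first bound the number of rounds by the determinant argument used for linear bandits [9].

**Lemma 3.6.** *Algorithm 1 returns a point within $T$ rounds.*

*Proof.* Suppose that $D_j>0$, and let $y_j=y_{j,w}$. The left side of (3.5) is non-positive at $y_j$. Hence

$$\delta/4\le\langle w,a_j\rangle\le\bar\rho\|N_j^{1/2}a_j\|,$$

so $a_j^\top N_ja_j\ge\Lambda^{-2}$. It follows that

$$\det N_{j+1}^{-1}=(1+\kappa^{-2}a_j^\top N_ja_j)\det N_j^{-1}\ge\Lambda\det N_j^{-1}.$$

If this happened in all $T=4d$ rounds, the inequality of arithmetic and geometric means would give $\Lambda^{4d}\le\det N_{T+1}^{-1}\le(1+4\Lambda^3)^d$. This is false, because $\Lambda\ge5$. ∎

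**Lemma 3.7.** *If rounds $j\le k$ are reached, then $\|x_k-x_j\|\le\Lambda D_j$.*

*Proof.* Let $D$ be the largest distance from $x_j$ to a later incumbent. We may assume $D>0$. Let $x_k$ be the first later incumbent at this distance, and put $a=(x_k-x_j)/D$.

For $j<i<k$ we have $\|x_i-x_j\|<D$, and so $\langle x_k-x_i,a\rangle>0$. The optimality condition at $x_k$ provides $\xi\in\partial G_j(x_k)$ with

$$v_k+\zeta_k=\xi+\delta a+\delta\sum_{j<i<k}\frac{x_k-x_i}{\|x_k-x_i\|}.$$

By convexity,

$$G_j(x_k)-G_j(x_j)\le D\langle\xi,a\rangle\le D\big(\langle v_k+\zeta_k,a\rangle-\delta\big).$$

Next, $\sum_{j\le i<k}b_ib_i^\top=N_j-N_k\preceq N_j$. The safeguard and Lemma 3.1(iii) then give some $w\in W_j$ with

$$\langle v_k-v_j,a\rangle=\sum_{j\le i<k}c_i\langle b_i,a\rangle\le4\rho\|N_j^{1/2}a\|\le\langle w,a\rangle.$$

The last two displays imply

$$\Psi_{j,w}(x_k)-\Psi_{j,w}(x_j)\le D(-\delta+\delta/2+\delta/4)=-\delta D/4.$$

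The minimizer $y_{j,w}$ does at least as well as $x_k$, while (3.5) shows that it lowers $\Psi_{j,w}$ by at most $\bar\rho D_j$. Hence $\delta D/4\le\bar\rho D_j$. ∎

The next lemma turns near-stationarity into a statement about the individual losses. Their linearization errors are non-negative, so a small mean forces them to be small in $L^1(P)$.

**Lemma 3.8.** *Suppose that $\mathcal E$ holds and round $j$ is reached. Let $g$ be as in Lemma 3.2 at $x_j$. Then*

$$P\|p-Bg\|^2\le\eta^2\qquad\text{and}\qquad P\|p\|^2\le(1+\eta)^2.$$

*Proof.* By (3.3), (3.4) and Lemma 3.1, every point of the path has residual at most $2\rho+(4\rho+\bar\rho+\sigma)\le3\bar\rho$. For a point $y$ of the path, put

$$\Delta_y(z)=f(y,z)-f(x_j,z)-\langle g(z),y-x_j\rangle,$$

which is non-negative almost surely. With $\nu$ as in Lemma 3.2, we have $r(y)-r(x_j)\ge\langle\nu,y-x_j\rangle$. Therefore

$$\begin{aligned}
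P\Delta_y&\le(F+r)(y)-(F+r)(x_j)-\langle Pg+\nu,y-x_j\rangle\\
&\le\big(\operatorname{res}(y)+\operatorname{res}(x_j)\big)\|y-x_j\|\le6\bar\rho\|y-x_j\|.
\end{aligned}$$

Let $i\le j$ with $D_i>0$. Then $q_i-\langle g,a_i\rangle=(\Delta_{y_i}-\Delta_{x_i})/D_i$. By Lemma 3.7, $\|x_i-x_j\|\le\Lambda D_i$ and $\|y_i-x_j\|\le(\Lambda+1)D_i$. Hence

$$P|q_i-\langle g,a_i\rangle|\le6\bar\rho(2\Lambda+1)\le18\bar\rho\Lambda.$$

This also holds when $D_i=0$. Since $|q_i-\langle g,a_i\rangle|\le2$, we obtain $P\|q-Ag\|^2\le36T\bar\rho\Lambda$. The first claim follows from $p-Bg=\Gamma^{-1}(q-Ag)$ and $\kappa^{-2}=\Lambda^3$. The second follows from $\|Bg\|\le1$. ∎

### 3.3. Accuracy of the Adaptive Mean Estimates

Here we consider Algorithm 2 on its own, for at most $T$ rounds. Its input in round $j$ may be any measurable function of $\theta_1,\dots,\theta_{j-1}$ and of randomness independent of the batches. Fix $\beta>0$. We call round $j$ *admissible* if

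$$\operatorname{tr}S_j\le2,\qquad Ph_u^2\le\|u\|^2,\qquad \sup_z|h_u(z)|\le\beta\|u\|\qquad(u\in \mathcal H_j). \tag{3.6}$$

The rounds before an admissible round are also admissible. A measurement of $u$ on batch $\ell$ has *weight* $\omega_\ell$ and *error* $\hat\mu-Ph_u$.

**Lemma 3.9.** *Suppose that $\operatorname{tr}S_j\le2$. The measurements made in rounds $1,\dots,j$ have total weight at most $513$ and use only batches $0,\dots,L$. The vectors measured on any one batch are orthonormal. When step 3 of round $j$ ends, $M\succ S_j$.*

*Proof.* Our potential is the trace of the parallel sum [2],

$$\Phi(S,M)=\operatorname{tr}\big(S-S(S+M)^{-1}S\big)=\operatorname{tr}\big(M-M(S+M)^{-1}M\big).$$

It starts at zero. The first expression shows that $\Phi\le\operatorname{tr}S$, and that step 2 does not change $\Phi(S_{j-1},M)$. The second shows that replacing $S_{j-1}$ by $S_j$ does not decrease $\Phi$.

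Step 3 adds $3\lambda uu^\top$ to $M$, where $Mu=\lambda u$. Put $Y=(S_j+M)^{-1}$, so that $u^\top Yu\le1/\lambda$. By the Sherman–Morrison formula, $\Phi$ increases by

$$\frac{3\lambda\|S_jYu\|^2}{1+3\lambda u^\top Yu}\ge\frac{3\lambda}{256}.$$

So step 3 contributes total weight at most $512$, and in particular it terminates. Step 2 contributes at most $T\lambda_0=1$. A batch $\ell\ge1$ is called only if $\frac34\lambda_\ell\le512$, which implies $\ell\le L$.

Let $U_\ell$ be the sum of the eigenspaces of $M$ with eigenvalues at least $\lambda_\ell$. This subspace only grows. A vector measured on batch $\ell$ is orthogonal to $U_\ell$ before the measurement and belongs to $U_\ell$ afterwards. This proves orthonormality.

Finally, suppose that step 3 has ended. Let $E_\ell$ be the spectral projection of $M$ for $\lambda_\ell$, and let $X=S_j(S_j+M)^{-1}$. Then $\|XE_\ell\|\le1/8$ for all $\ell$. With $\tilde S=M^{-1/2}S_jM^{-1/2}$, the operator

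$$\tilde X:=M^{-1/2}XM^{1/2}=\tilde S(\tilde S+I)^{-1}$$

is symmetric, and $E_k\tilde XE_\ell=2^{\ell-k}E_kXE_\ell$. We use this identity when $\ell\le k$ and symmetry otherwise, to obtain

$$\|E_k\tilde XE_\ell\|\le2^{-|k-\ell|}/8.$$

Every row and column of this array sums to at most $3/8$, so $\|\tilde X\|\le3/8$. Thus $\tilde S\preceq\frac35I$, and $M\succ S_j$. ∎

**Lemma 3.10.** *If round $j$ is admissible, then*

$$\sum_{i\le j}(\theta_i-Ph_{\pi_i})^2\le\sum\omega\epsilon^2,$$

*where the right side runs over the measurements of rounds $1,\dots,j$, with weights $\omega$ and errors $\epsilon$.*

*Proof.* Let $\Sigma=M-\sum\pi_i\pi_i^\top$, where the sum is over the queries already answered. By Lemma 3.9, $\Sigma$ is positive definite on the current space. Let $\mu$ represent the linear functional $u\mapsto Ph_u$, and put

$$e=\chi-\Sigma\mu=\sum\omega\epsilon u-\sum(\theta_i-Ph_{\pi_i})\pi_i.$$

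Consider the non-negative quantity

$$V=\langle e,\Sigma^{-1}e\rangle=\max_y\ \big\{2\langle e,y\rangle-\langle y,\Sigma y\rangle\big\},$$

which starts at zero. A measurement adds $2\omega\epsilon\langle u,y\rangle-\omega\langle u,y\rangle^2\le\omega\epsilon^2$ to the maximand, so it raises $V$ by at most $\omega\epsilon^2$. This includes step 2, because the old maximand does not depend on the new coordinate.

In step 4, the error of the answer is $\gamma:=\theta_j-Ph_{\pi_j}=\langle\pi_j,\Sigma^{-1}e\rangle$. The updated quantities are $\Sigma'=\Sigma-\pi_j\pi_j^\top$ and $e'=e-\gamma\pi_j=\Sigma'\Sigma^{-1}e$. Hence the new value of $V$ is

$$\langle\Sigma^{-1}e,\Sigma'\Sigma^{-1}e\rangle=V-\gamma^2.$$

Summing all the changes proves the lemma. ∎

**Lemma 3.11.** *Fix a batch and $s\ge1$ with $m\ge72\beta^2(T+s)$. Let $\epsilon_1,\epsilon_2,\dots$ be the errors of the measurements made on this batch in admissible rounds. With probability at least $1-e^{-s}$,*

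$$m\sum_{i\le k}\epsilon_i^2\le200(k+s)\qquad\text{for every }k\text{ for which }\epsilon_k\text{ is defined}. \tag{3.7}$$

*Proof.* Condition on the other batches and on the external randomness. By Lemma 3.9, at most $T$ measurements are made on this batch. A string of $k-1$ rounded values from the batch determines the whole run up to its $k$-th measurement. In particular, it determines the vectors $u_1,\dots,u_k$, their functions, and the errors $\epsilon_1,\dots,\epsilon_{k-1}$.

Call such a string *good* if it leads to a $k$-th measurement in an admissible round and $m\sum_{i<k}\epsilon_i^2\le200(k+s)$. Given the earlier values, $\sqrt m\,\epsilon_i$ ranges over a translate of $\mathbb Z$. For every $y$,

$$\sum_{l\in\mathbb Z}e^{-(y+l)^2/100}\le1+10\sqrt\pi\le19.$$

Summing over the values from last to first shows that $\exp(-m\sum_{i<k}\epsilon_i^2/100)$ has sum at most $19^{k-1}$ over the strings. So there are at most $19^ke^{2(k+s)}$ good strings.

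Fix a good string, without conditioning on its occurrence. Let $\xi_i$ be $\sqrt m$ times the difference between the batch average of $h_{u_i}$ and $Ph_{u_i}$. For a unit vector $\alpha\in\mathbb R^k$, the vector $\sum_i\alpha_iu_i$ has norm one by Lemma 3.9. Apply (3.2) and (3.6) with exponent $s'=8(k+s)$, noting that $\beta^2s'\le m/9$. Except with probability $e^{-s'}$,

$$\langle\alpha,\xi\rangle\le\sqrt{2s'}+\tfrac43\beta s'/\sqrt m\le2\sqrt{s'}.$$

The unit sphere has a $\frac12$-net of size at most $5^k$. Hence $\|\xi\|\le4\sqrt{s'}$ except with probability $5^ke^{-s'}$. If this bound holds and the string occurs, then accounting for rounding gives

$$\Big(m\sum_{i\le k}\epsilon_i^2\Big)^{1/2}\le4\sqrt{s'}+\tfrac12\sqrt k\le5\sqrt{s'}=\sqrt{200(k+s)}.$$

The first violation of (3.7), if there is one, follows a good string. Its probability is therefore at most $\sum_{k\ge1}95^ke^{-6(k+s)}\le e^{-s}$. ∎

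**Theorem 3.12.** *Let $t\ge1$ and $m\ge72\beta^2(T+L+1+t)$. With probability at least $1-e^{-t}$, every admissible round $j$ satisfies*

$$\sum_{i\le j}(\theta_i-Ph_{\pi_i})^2\le10^6\,t/m.$$

*Proof.* Apply Lemma 3.11 to batch $\ell$ with $s=t_\ell:=t+1+L-\ell$. The failure probabilities sum to at most $e^{-t}$. Let $k_\ell$ be the number of measurements on batch $\ell$ through round $j$. By Lemmas 3.9 and 3.10, and since $\omega_\ell\le1024\cdot4^{\ell-L}$, the total squared error is at most

$$\frac{200}m\sum_\ell\omega_\ell(k_\ell+t_\ell)\le\frac{200}m\Big(513+1024\sum_{i\ge0}4^{-i}(t+1+i)\Big)\le\frac{10^6t}m.\qquad∎$$

### 3.4. Optimality Condition and Convergence Rate

**Theorem 3.13.** *There are absolute constants $C_0$ and $C$ with the following property. Under the assumptions of §1.3, let $n\ge C_0d^{30}$, and let $\hat x$ be the output of Algorithm 1, which uses at most $2n$ observations. For $1\le t\le\log n$,*

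$$\Pr\Big(\operatorname{res}(\hat x)>C\sqrt{t\log(2d)/n}\Big)\le2e^{-t}.$$

*Moreover, $E[\operatorname{res}(\hat x)^2]\le C\log(2d)/n$.*

*Proof.* Take $\beta=(2\rho)^{-1/2}$. By (3.1), Theorem 3.12 applies, with the base sample and the vectors $\zeta_j,\zeta_j'$ as external randomness. We work on the intersection of its event with $\mathcal E$, which has probability at least $1-2e^{-t}$.

(a) *Every call to Algorithm 2 is admissible.* By (3.4), $|(P_n-P)(q_iq_k)|\le2\rho$. Writing $|u|$ for the standard norm of $u\in\mathbb R^j$, we obtain $|(P_n-P)h_u^2|\le2T\rho|u|^2$. By (2.6),

$$Ph_u^2\le\|u\|_{\mathcal H}^2\le Ph_u^2+4T\rho|u|^2,\qquad \sup_z|h_u(z)|\le\sqrt T\,|u|\le\beta\|u\|_{\mathcal H}.$$

Lemma 3.1(ii) gives $|\pi_i|\le1/\kappa$. Together with Lemma 3.8, this yields

$$\operatorname{tr}S_j\le(1+\eta)^2+4T^2\rho\Lambda^3\le(1+\eta)^2+\eta^2\le2.$$

So (3.6) holds. Since $m\ge n/(2(L+1))$ and $L+1\le7d$, after every call we have

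$$\sum_{i\le j}(\theta_i-Pp_i)^2\le10^6t/m\le\rho^2. \tag{3.8}$$

(b) *The safeguard is not triggered.* Algorithm 2 does not fail, by (a). By (3.4) and Lemma 3.8, $\|(P_n-P)p\|\le\rho(1+\eta)+\sigma\le2\rho$. With (3.8), this gives $(\sum_{i\le j}c_i^2)^{1/2}\le3\rho$. By Lemma 3.6, the algorithm therefore returns $\hat x=x_j$ in a round with $D_j=0$. In this round $b_j=0$ and $p_j=0$.

(c) *The output is nearly stationary.* Put $a=a(\hat x)$, and choose $w\in W_j$ with $\langle w,a\rangle\ge4\rho\|N_j^{1/2}a\|$. Because $D_j=0$, we have $y_{j,w}=\hat x$. Lemma 3.1(iv) and (3.3) give

$$\operatorname{res}(\hat x)\le(P_n-P)\varphi_{\hat x}-\langle v_j,a\rangle-\langle w,a\rangle+\sigma.$$

Substitute $\varphi_{\hat x}=\psi_j+\sum_{i<j}\langle b_i,a\rangle p_i$ and $v_j=\sum_{i<j}(P_np_i-\theta_i)b_i$. The sample means $P_np_i$ cancel, which leaves

$$\operatorname{res}(\hat x)\le(P_n-P)\psi_j-\langle w,a\rangle+\sum_{i<j}\langle b_i,a\rangle(\theta_i-Pp_i)+\sigma. \tag{3.9}$$

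Let $g$ be as in Lemma 3.2 at $\hat x$. Since $I=N_j+B^\top B$, we have, almost surely under $P$,

$$\psi_j=\langle g,a\rangle-\langle Ba,p\rangle=\langle g,N_ja\rangle+\langle Ba,Bg-p\rangle.$$

By Lemma 3.8 and $N_j\preceq I$, it follows that $(P\psi_j^2)^{1/2}\le\|N_j^{1/2}a\|+\eta$. Then (3.4) and (3.1) give

$$(P_n-P)\psi_j\le\rho\|N_j^{1/2}a\|+2\sigma\le\langle w,a\rangle+2\sigma.$$

Insert this in (3.9), and bound the remaining sum using $\|Ba\|\le1$ and (3.8). We obtain

$$\operatorname{res}(\hat x)\le3/\sqrt n+10^3\sqrt{t/m}.$$

As $L+1=O(\log(2d))$, this is the tail bound.

Finally, on every run, Lemma 3.1 provides an element of $\partial(F_n+r)(\hat x)$ of norm at most one. Subgradients of $F_n$ and $F$ have norm at most one, so $\operatorname{res}(\hat x)\le3$ always. Integrating the tail bound up to $t=\log n$, and using this deterministic bound on the remaining event of probability at most $2/n$, proves the bound in expectation. ∎

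The strongly convex regularizer can be removed at an arbitrarily small cost. Write $\mathcal N_{\mathcal X}$ for the normal cone of a set $\mathcal X$.

**Corollary 3.14.** *Let $\mathcal X$ be closed and convex, and suppose that $F$ has a minimizer $x^\star$ over $\mathcal X$ within a known distance $D>0$ of a known point $x_0$. Then*

$$O\big(\varepsilon^{-2}\log(2d)+d^{30}\big)$$

*observations suffice to find $\hat x\in\mathcal X$ with $E\operatorname{dist}\big(0,\partial F(\hat x)+\mathcal N_{\mathcal X}(\hat x)\big)\le\varepsilon$. The bound does not depend on $D$.*

*Proof.* Let $r$ be the indicator of $\mathcal X$ plus $\frac\lambda2\|x-x_0\|^2$, with $\lambda=\varepsilon/(2D)$. Write the minimum-norm element of $\partial(F+r)(\hat x)$ as $e=y+\lambda(\hat x-x_0)$, where $y\in\partial F(\hat x)+\mathcal N_{\mathcal X}(\hat x)$. Monotonicity gives $\langle y,\hat x-x^\star\rangle\ge0$. Hence

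$$\|y\|^2\le\langle y,e-\lambda(x^\star-x_0)\rangle,$$

and so $\|y\|\le\operatorname{res}(\hat x)+\varepsilon/2$. Now apply Theorem 3.13. ∎

**Remark 2.** The standard two-point argument (compare [13]) shows that the rate is optimal up to the factor $\sqrt{\log(2d)}$. Let $\mathcal X$ be the unit ball and $f(x,z)=zx^{(1)}$, where $x^{(1)}$ is the first coordinate of $x$. Let $Z\in\{-1,1\}$ have mean $\gamma$ or $-\gamma$, with $\gamma=1/(4\sqrt n)$. The residual equals $\gamma$ whenever $x^{(1)}E[Z]\ge0$. The two laws of the sample have Kullback–Leibler divergence at most $4n\gamma^2=1/4$, and hence total variation distance at most $1/2$. Under one of them, any estimator has expected residual at least $\gamma/4=1/(16\sqrt n)$.

## 4. Conclusion

For arbitrary convex Lipschitz losses, a point whose expected subdifferential contains a vector of norm $\varepsilon$ can be found from $O(\varepsilon^{-2}\log(2d))$ observations, plus a number that depends only on the dimension. Near-stationarity makes the individual losses almost affine along secants. This reduces the problem to $O(d)$ scalar means, which can be estimated adaptively at a logarithmic cost.

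Two quantitative questions remain. We do not know whether the factor $\log(2d)$ is necessary. We have also made no attempt to optimize the constants or the exponent $30$, and our result does not improve on [4] for sample sizes below this threshold.

## Appendix A. Proof of Lemma 3.3

It suffices to prove, for bounded continuous $\phi\ge0$, that

$$\int_{\|v\|\le1}\phi\big(X_{[n]}^R(v)\big)\,dv\le\sum_{|I|=d}\int_{\|v\|\le2}\phi\big(X_I^R(v)\big)\,dv. \tag{A.1}$$

Indeed, this inequality between finite measures extends to non-negative Borel functions. The ball of radius $\tau$ in the lemma lies in the unit ball, and dividing by its volume gives the claim.

*Smooth case.* Suppose that $R$ and the $f(\cdot,Z_i)$ are finite and twice continuously differentiable. Put $J_I=R+\frac1n\sum_{i\in I}f(\cdot,Z_i)$. By strong convexity, $\nabla J_I$ is a diffeomorphism of $\mathbb R^d$ with inverse $X_I^R$.

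At a given $x$, factor $\nabla^2R=V_0V_0^\top$ and $\frac1n\nabla^2f(\cdot,Z_i)=V_iV_i^\top$. By the Cauchy–Binet formula, $\det\nabla^2J_{[n]}$ is the sum of the squared $d\times d$ minors of $[V_0\ V_1\cdots V_n]$. Each minor involves at most $d$ of the blocks $V_1,\dots,V_n$. Therefore

$$\det\nabla^2J_{[n]}(x)\le\sum_{|I|=d}\det\nabla^2J_I(x).$$

By the Lipschitz assumption, $\|\nabla J_{[n]}(x)\|\le1$ implies $\|\nabla J_I(x)\|\le2$ for every $I$. Consequently,

$$\int_{\|\nabla J_{[n]}\|\le1}\phi\,\det\nabla^2J_{[n]}\,dx\le\sum_{|I|=d}\int_{\|\nabla J_I\|\le2}\phi\,\det\nabla^2J_I\,dx.$$

A change of variables in each integral gives (A.1).

*General case.* Write $R=R_0+\frac\lambda2\|\cdot\|^2$, where $\lambda>0$ and $R_0$ is proper, closed and convex. The Moreau envelopes

$$R_0^k(x)=\min_y\ \big\{R_0(y)+\tfrac k2\|y-x\|^2\big\}$$

are convex, have Lipschitz gradients, and increase pointwise to $R_0$. Convolve $R_0^k$ and each $f(\cdot,Z_i)$ with a smooth symmetric density, whose support is so small that each function changes uniformly by at most $1/k$. The smoothed losses remain convex and $1$-Lipschitz. Thus (A.1) holds for the resulting objectives $J_I^k$.

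Fix $I$ and $v$. Let $x^k$ minimize $J_I^k-\langle v,\cdot\rangle$, and let $J^\star$ be the minimum of $J_I-\langle v,\cdot\rangle$. For $k\ge l$,

$$R_0^l(x^k)+\frac\lambda2\|x^k\|^2+\frac1n\sum_{i\in I}f(x^k,Z_i)-\langle v,x^k\rangle\le J^\star+\frac4k.$$

Taking $l=1$ shows that $(x^k)$ is bounded. Pass to a cluster point and then let $l\to\infty$. This shows that every cluster point minimizes $J_I-\langle v,\cdot\rangle$, so $x^k\to X_I^R(v)$. Bounded convergence now gives (A.1). ∎

## Appendix B. Notation Table

| Symbol | Meaning |
|---|---|
| $P$, $P_n$ | Distribution of $Z$, and empirical measure of the base sample |
| $\sigma$, $\rho$ | Target accuracy $n^{-1/2}$, and coarse accuracy of the base sample |
| $\delta$, $\bar\rho$ | Weight of an anchor, and bound on the trial errors $w\in W_j$ |
| $\Lambda$ | Bound on later movement, relative to the length of a secant |
| $\kappa$, $\eta$ | Regularization in (2.5), and bound on the $L^2(P)$ norm of $p-Bg$ |
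| $x_j$, $y_j$, $D_j$ | Incumbent, farthest trial point, and their distance |
| $a_j$, $q_j$ | Secant direction and slope |
| $b_j$, $p_j$ | The same after the Gram–Schmidt step |
| $v_j$, $N_j$ | Estimated sampling error, and matrix of unresolved directions |
| $a(x)$, $\varphi_x$ | Steepest descent direction, and derivative of the loss along it |
| $\pi_j$, $\theta_j$ | Query to Algorithm 2, and its answer |
| $S_j$, $M$ | Accumulated queries, and accumulated weighted measurements |
| $T$, $L+1$, $m$ | Maximum number of rounds, number of batches, and batch size |
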